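# Finite Sample Path Constructions for Diffusions with Additive Noise: Non-gradient Drifts and Sharp Hölder Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** The Wiener–Poisson factorisation of Beskos, Papaspiliopoulos and Roberts produces an entire diffusion path, with its exact law, from finitely many evaluations of the drift. It requires a unit diffusion matrix and a $C^1$ gradient drift. We keep the unit diffusion matrix and remove the gradient condition. Our construction covers non-explosive diffusions in any dimension whose drift obeys known local parabolic Hölder bounds of order $\beta>1$. Its expected running time is finite under a moment condition on these bounds, and at most linear in the horizon when they are global. The exponent is sharp. For time-homogeneous drifts accessed through point queries, finitely many queries can produce the whole path if and only if $\beta>1$ for general drifts in dimension $d\ge2$, $\beta\ge1$ for gradient drifts in dimension $d\ge 2$, and $\beta>1/2$ in dimension one.

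**Keywords** Exact simulation · Rejection sampling · Lévy area · Stochastic currents

**AMS Subject Classification** 65C05 · 65C30 · 60J65

## 1 Introduction

This paper determines, on the Hölder scale, when the whole trajectory of a diffusion with additive noise can be drawn exactly after consulting its drift finitely many times. We consider the $d$-dimensional stochastic differential equation

$$dX_s=\alpha(s,X_s)\,ds+dB_s,\qquad X_0=0,\quad s\in[0,t].\tag{1}$$

Let $\mathbb Q_\alpha$ be the law of $X$, $\mathbb W$ the Wiener measure and $\omega$ the canonical path. For bounded $\alpha$, Girsanov's formula gives the density $L_\alpha=d\mathbb Q_\alpha/d\mathbb W$ as

$$\log L_\alpha=\int_0^t\alpha(s,\omega_s)\cdot d\omega_s-\frac12\int_0^t|\alpha(s,\omega_s)|^2ds.\tag{2}$$

For $z=(s,y)$ and $z'=(s',y')$ put $\varrho(z,z')=|s-s'|^{1/2}+|y-y'|$. On a given space–time set, let $\|\alpha\|_\beta$ be the least $\kappa$ such that $|\alpha|\le\kappa$ and

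$$|\alpha(z')-\alpha(z)|\le\kappa\,\varrho(z,z')^\beta\qquad\text{if }0<\beta\le1,$$

$$|\nabla\alpha|\le\kappa,\quad|\alpha(z')-\alpha(z)-\nabla\alpha(z)(y'-y)|\le\kappa\,\varrho(z,z')^\beta\qquad\text{if }1<\beta\le2.$$

Here $\nabla$ acts on $y$, and for $\beta\ge1$ we require $\alpha$ to be continuously differentiable in $y$. Given a non-decreasing function $K\ge1$, we work under two conditions.

(H$_0$) The solution of Eq. 1 does not explode on $[0,t]$.

(H$_\beta$) For each $\rho$, $\|\alpha\|_\beta\le K(\rho)$ on $[0,t]\times\{|y|\le\rho\}$.

Building on Beskos and Roberts (2005) and Beskos et al. (2006), Beskos et al. (2008, Theorems 1 and 5) represent $\mathbb Q_\alpha$ as a reweighted Wiener measure conditioned on an event involving a Poisson process. They assume that $\alpha=\nabla A$ is $C^1$, that $|\alpha|^2+\operatorname{div}\alpha$ is bounded below, and that $e^A$ is integrable against a Gaussian density. Their algorithm gives more than finite-dimensional distributions. Once a skeleton is accepted, the rest of the path has a law which does not involve the drift.

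Chen and Huang (2013) relaxed the global conditions in dimension one by localisation, and Papaspiliopoulos et al. (2016) allowed a discontinuity at a known point. Beskos et al. (2012) and Pollock et al. (2016) refined skeletons into uniform enclosures of the path. For smooth non-gradient drifts, Blanchet and Zhang (2020) localise $L_\alpha$ using the rough path bounds of Blanchet et al. (2017). Theirs is the closest earlier method to ours and can be read as a whole-path construction, but its mean running time is infinite. Chen et al. (2026) use Poisson rejection on path space with clipped estimators, which gives high accuracy rather than exactness.

Finite expected cost was obtained by Blanchet et al. (2026) for uniformly elliptic diffusions whose coefficients are bounded and have bounded continuous first derivatives. They allow a variable diffusion matrix, which we do not. Their algorithms return the process at finitely many requested times, and further times call for further evaluations of the coefficients.

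We show that these two tasks are different. In dimension $d\ge2$ no algorithm produces the whole path from finitely many evaluations for all drifts in a $C^1$ ball, although Blanchet et al. (2026) sample all their finite-dimensional distributions. So under the smoothness assumed by Beskos et al. (2008), the gradient condition cannot be dropped. Under (H$_0$) and (H$_\beta$) with any $\beta>1$ it can be dropped, together with their two global conditions. We also find the critical exponents for gradient and scalar drifts, endpoints included.

Section 2 states the results and gives a general form of the factorisation, with two simple cases. Section 3 constructs a layered Brownian motion that controls Lévy areas, and the resulting algorithm for small drifts. Section 4 extends the constructions to unbounded drifts. Section 5 proves the impossibility results, and Section 6 discusses limitations.

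## 2 Finite Constructions and the Factorisation of $\mathbb Q_\alpha$

A *query* at $z=(s,y)$ returns $\alpha(z)$, and also $\nabla\alpha(z)$ if $\beta\ge1$. In cases (iii) and (iv) below, where $\alpha=\nabla A$, it also returns $A(y)$, normalised by $A(0)=0$.

**Definition 1** A *finite construction* for a class of drifts starts from a random seed, in an arbitrary measurable space, whose law does not depend on $\alpha$. It makes queries one at a time. The query points, the decision to stop and the output are measurable functions of the seed and of the answers received. For every $\alpha$ in the class it must stop a.s. and output a continuous path with law $\mathbb Q_\alpha$.

**Theorem 1** *Fix $d$, $t>0$, $K$ and $\beta\in(0,2]$. Among the drifts satisfying* (H$_0$) *and* (H$_\beta$)*, a finite construction exists*

*(i) for the class of all such drifts, if and only if $\beta>1$;*

*(ii) for the time-homogeneous ones with $d\ge2$, if and only if $\beta>1$;*

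*(iii) for the time-homogeneous gradient ones with $d\ge2$, if and only if $\beta\ge1$;*

*(iv) for the time-homogeneous ones with $d=1$, if and only if $\beta>1/2$.*

Definition 1 places no limit on computation between queries, which strengthens the negative statements. For $\beta>1$ we also bound the total work. We charge one unit for each arithmetic operation, comparison, exponential, logarithm, square root, uniform or Gaussian draw, memory access, and evaluation of $\alpha$ or $K$. In Sections 2–4, constants $C,C_1,C_2,\dots$ depend only on $d$ and $\beta$.

**Theorem 2** *Let $1<\beta\le2$. There is an algorithm, using only values of $\alpha$, which under* (H$_0$) *and* (H$_\beta$) *stops a.s. and returns a finite skeleton of a path $X\sim\mathbb Q_\alpha$. Given the skeleton, the law of $X$ is explicit and does not involve $\alpha$. The path can then be revealed on arbitrarily fine grids, with a known uniform interpolation error, without further queries. With $X^*=\sup_{s\le t}|X_s|$, the expected cost of the skeleton is at most*

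$$C\left\{1+t\,\mathrm E\left[K(X^*+2)^2\right]\right\}.$$

Until Section 4 we take $t=1$ and write $a$ for the drift. We assume that $a$ is *small*: it vanishes for $|y|\ge3/2$ and has $\|a\|_\beta\le\varepsilon$ on $[0,1]\times\mathbf R^d$, where $\varepsilon=\varepsilon(d,\beta)\le1$ will be chosen in each case.

The next proposition is the argument of Beskos et al. (2008, Theorem 1), with the time axis replaced by a $\sigma$-finite space $(E,\nu)$. Let $\mathbb L$ be the law of a Poisson process $\Phi$ on $E\times[0,\infty)$ with intensity $\nu\otimes\mathrm{Leb}$.

**Proposition 1** *Suppose that, $\mathbb W$-a.s.,*

$$\log L_a(\omega)=\int_E D_a(\omega,e)\,\nu(de),\qquad|D_a(\omega,e)|\le r(\omega,e),\tag{3}$$

*and that $R=\int r\,d\nu$ satisfies $c=\mathrm E_{\mathbb W}e^R<\infty$. Put*

$$d\mathbb Z=c^{-1}e^R\,d\mathbb W,\qquad\phi=r-D_a,\qquad\Gamma=\{\psi\ge\phi(\omega,e)\text{ for all }(e,\psi)\in\Phi\}.$$

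*Then $(\mathbb Z\otimes\mathbb L)(\Gamma)=1/c$, and the law of $\omega$ given $\Gamma$ is $\mathbb Q_a$.*

*Proof* Since $\phi\ge0$, we have $\mathbb L(\Gamma\mid\omega)=\exp(-\int\phi\,d\nu)=e^{-R}L_a$. Multiply by $d\mathbb Z/d\mathbb W$. □

Only points with $\psi<2r(\omega,e)$ can violate $\Gamma$, and their number is Poisson with mean $2R$. Suppose that $r$ does not involve $a$ and that each $D_a(\omega,e)$ needs finitely many queries. Then proposing $(\omega,\Phi)$ until $\Gamma$ occurs is a finite construction.

### 2.1 Gradient Drifts with $\beta=1$

This is the case of Beskos et al. (2006, 2008). Take $\varepsilon=1$ and $E=[0,1]$ with Lebesgue measure. By Itô's formula, Eq. 3 holds with a constant $r$ and

$$D_a(\omega,s)=A(\omega_1)-\tfrac12\left(|a|^2+\operatorname{div}a\right)(\omega_s).$$

### 2.2 Scalar Drifts with $1/2<\beta\le1$

Let $d=1$ and let $a$ be time-homogeneous. For $n\ge0$ and $1\le k\le2^n$, let $\Lambda_{nk}$ be the tent of height one on the $k$th of $2^n$ equal subintervals of $[-2,2]$. The Faber–Schauder series $a=\sum c_{nk}\Lambda_{nk}$ converges uniformly. The coefficient $c_{nk}$ is the value of $a$ at the midpoint minus its average at the two endpoints. It therefore needs three queries, and $|c_{nk}|\le2\varepsilon2^{-n\beta}$.

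Put $N_{nk}=\int_0^1\Lambda_{nk}(\omega_s)\,d\omega_s$. Let $E$ be the disjoint union of $[0,1]$, with Lebesgue measure, and the set of pairs $(n,k)$, with counting measure. Define

$$D_a(\omega,s)=-a(\omega_s)^2/2,\qquad r(\omega,s)=1/2,$$

$$D_a(\omega,(n,k))=c_{nk}N_{nk},\qquad r(\omega,(n,k))=2\varepsilon2^{-n\beta}|N_{nk}|.$$

From any starting point, the mean time spent in the support of $\Lambda_{nk}$ before time 1 is at most $2^{2-n}$. Khas'minskii's lemma gives $\mathrm E\exp(2^{n-3}\langle N_{nk}\rangle)\le2$. The Cauchy–Schwarz bound $\mathrm Ee^{\pm\lambda N}\le(\mathrm Ee^{2\lambda^2\langle N\rangle})^{1/2}$ then yields

$$\mathrm E\exp\left(2^{n/2-2}|N_{nk}|\right)\le3.$$

Take $\varepsilon=(1-2^{1/2-\beta})/8$. Then $R-1/2$ is a convex combination of the variables $2^{n/2-2}|N_{nk}|$, so $\mathrm Ee^R\le3e^{1/2}$ by Jensen's inequality. In particular $\sum c_{nk}N_{nk}$ converges absolutely, and its sum is $\int a(\omega_s)\,d\omega_s$ by the Itô isometry. Thus Proposition 1 applies.

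## 3 An Exact Algorithm for General Drifts

Now let $1<\beta\le2$. The stochastic integral in Eq. 2 can no longer be removed. As in rough path theory (Lyons 1998; Gubinelli 2004), we expand it in increments and Lévy areas over dyadic intervals. Following Blanchet et al. (2017), we bound these by locating the finitely many variables that exceed a sequence of thresholds.

The difficulty is the cost. The contribution to an area from $k$ levels further down has relative size $2^{-k/2}$ but involves $2^k$ increments, so direct simulation has infinite mean cost. We avoid this by changing coordinates on Wiener space.

### 3.1 Construction of the Layered Brownian Motion

A dyadic interval $J\subseteq[0,1]$ of length $2^{-n}$ has *level* $n$. Write $s_J$ for its left endpoint, $J0$ and $J1$ for its halves, $\hat J$ for its parent, and $\Delta_J$ for the increment of $\omega$ over it. Let $l$ be the least integer with $p:=2^l\ge2d$.

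For $m\ge l$ let $U_m$ and $V_m$ be the $2^m\times d$ matrices with rows

$$u_J=2^{m/2}\Delta_J,\qquad v_J=2^{m/2}(\Delta_{J0}-\Delta_{J1}),$$

where $J$ has level $m$. Under $\mathbb W$ the entries of $U_l,V_l,V_{l+1},\dots$ are independent standard normal variables, and

$$u_{J0}=(u_J+v_J)/\sqrt2,\qquad u_{J1}=(u_J-v_J)/\sqrt2.\tag{4}$$

If $P$ has $2^m$ rows, $P^J$ denotes the block of rows indexed by subintervals of $J$.

Fix $m\ge l$ and $i\le d$. Let $v$ be the $i$th column of $V_m$. Let $P$ consist of $U_m$ and the first $i-1$ columns of $V_m$, so that $P$ has fewer than $p$ columns. Call $J$ a *leaf* if its level is $m-l$, and a *node* if its level is smaller.

At a leaf set $F^J=P^J$. At a node let $F^J$ be the upper triangular Cholesky factor of the Gram matrix $(P^J)^\top P^J$, padded with zeros to $p$ rows. Gram matrices add over the two halves of $J$. Hence Gram–Schmidt orthogonalisation gives an orthogonal $2p\times2p$ matrix $O^J$, a function of $F^{J0}$ and $F^{J1}$, such that

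$$\begin{pmatrix}F^{J0}\\F^{J1}\end{pmatrix}=O^J\begin{pmatrix}F^J\\0\end{pmatrix}.$$

Set $b^J=v^J$ at leaves. At nodes define $b^J,\xi^J\in\mathbf R^p$ recursively by

$$\begin{pmatrix}b^{J0}\\b^{J1}\end{pmatrix}=O^J\begin{pmatrix}b^J\\\xi^J\end{pmatrix},\tag{5}$$

and put $\xi^*=b^{[0,1]}$. This is a discrete multiwavelet transform in the sense of Alpert et al. (1993), adapted to the columns of $P$. Induction from the leaves gives

$$(P^J)^\top v^J=(F^J)^\top b^J,\qquad|v^J|^2=|b^J|^2+\sum_{\text{nodes }J'\subseteq J}|\xi^{J'}|^2.\tag{6}$$

Given $P$, the map $v\mapsto(\xi^*,(\xi^J)_J)$ is orthogonal. Take the pairs $(m,i)$ in lexicographic order. It follows that the entries of $U_l$ and of all the vectors $\xi$ are independent standard normal variables, and that they determine $\omega$.

Pair the coordinates within each $\xi$ and within each column of $U_l$. Write each pair in polar form, with radius $\sqrt{2\zeta}$, and call $\zeta$ an *energy*. Under $\mathbb W$ the energies are standard exponential, the angles are uniform, and all are independent. Energies from $V_m$ have level $m$, and those from $U_l$ have level $l$. There are at most $d2^m$ energies of level $m$.

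Put $\rho_m=\log(d4^{m+1})$. Call an energy of level $m=m(\zeta)$ *large* if it exceeds $\rho_m$. The *layer* of the path is

$$I=\sum_\zeta(\zeta-\rho_{m(\zeta)})_+.$$

Since $\sum_\zeta e^{-\rho_{m(\zeta)}}\le1/4$,

$$\mathrm E_{\mathbb W}e^{I/2}=\prod_\zeta(1+e^{-\rho_{m(\zeta)}})\le e^{1/4},\qquad\mathrm E_{\mathbb W}e^{3I/4}=\prod_\zeta(1+3e^{-\rho_{m(\zeta)}})\le e^{3/4}.\tag{7}$$

For $J$ of level $n$ and $l\le n\le m$, the level-$m$ contribution to the area over $J$ is

$$S_{J,m}=\frac12\sum_{J'\subseteq J\text{ of level }m}\left(\Delta_{J'0}\Delta_{J'1}^\top-\Delta_{J'1}\Delta_{J'0}^\top\right)=2^{-m-2}\left\{(V_m^J)^\top U_m^J-(U_m^J)^\top V_m^J\right\}.$$

**Lemma 1** *Let $w_m=I+(m+1)^2$. For $J$ of level $n$ and $l\le n\le m$,*

$$\sup_{s,s'\in J}|\omega_s-\omega_{s'}|\le C_1(2^{-n}w_n)^{1/2},\qquad|S_{J,m}|\le C2^{-(m+n)/2}w_m.\tag{8}$$

*Proof* By Eq. 5, each $|b^J|^2$ is at most the sum of the squared norms of at most $m+1$ distinct vectors $\xi$. Hence

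$$|b^J|^2\le(m+1)p\rho_m+2I\le Cw_m.$$

Applied at the leaves, this bounds the entries of $V_m$ by $Cw_m^{1/2}$. The entries of $U_l$ are bounded by $Cw_l^{1/2}$. Because $1/\sqrt2<1$, Eq. 4 then bounds the entries of $U_m$ by $Cw_m^{1/2}$.

Thus $|\Delta_J|\le C(2^{-n}w_n)^{1/2}$. For $s\in J$, the difference $\omega_s-\omega_{s_J}$ is a sum of at most one increment from each level $n+k$, $k\ge0$. As $w_{n+k}\le(1+k)^2w_n$, the first bound follows.

The columns of $F^J$ have the same norms as those of $P^J$, which are at most $C(2^{m-n}w_m)^{1/2}$. So Eq. 6 gives the second bound for $n\le m-l$. For $n>m-l$ the blocks have fewer than $p$ rows, and the entrywise bounds suffice. □

### 3.2 The Factorisation

Let $n_0$ be the least $n\ge l$ with $2^n\ge1+I$, so that $2^{n_0}\le p(1+I)$. For $J$ of level $n=n_0+j$, $j\ge0$, put $z_J=(s_J,\omega_{s_J})$ and $a_J=a(z_J)$. Let $M_J$ be the finite-difference matrix with columns

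$$2^{j/2}\left\{a(s_J,\omega_{s_J}+2^{-j/2}\mathbf e_i)-a_J\right\},\qquad i=1,\dots,d.$$

For $j=0$ put $M'_J=M_J$ and $f_J=a_J\cdot\Delta_J-2^{-n-1}|a_J|^2$. For $j\ge1$ put $M_J'=M_J-M_{\hat J}$ and

$$f_J=\left\{a_J-a_{\hat J}-M_{\hat J}(\omega_{s_J}-\omega_{s_{\hat J}})\right\}\cdot\Delta_J-2^{-n-1}\left(|a_J|^2-|a_{\hat J}|^2\right).$$

For $k\ge0$ define

$$g_{J,k}=\operatorname{tr}(M'_JS_{J,n+k})+\mathbb I[k=0]\left\{f_J+\tfrac12\operatorname{tr}\left(M_J'(\Delta_J\Delta_J^\top-2^{-n}\mathrm{Id})\right)\right\}.$$

Each $g_{J,k}$ uses at most $2d+2$ values of $a$.

Let $\gamma=(\beta-1)/4$, and let $\nu_{jk}$ be the probability weights on $j,k\ge0$ proportional to $2^{-\gamma j-k/4}$. Take $E=[0,1)\times\mathbf N_0^2$ with $\nu=\mathrm{Leb}\otimes(\nu_{jk})$. Set

$$D_a(\omega,(s,j,k))=2^{n_0+j}g_{J,k}/\nu_{jk},\qquad r=(1+I)/2,$$

where $J$ is the interval of level $n_0+j$ containing $s$.

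**Theorem 3 (Wiener–Poisson factorisation without a potential)** *There is $\varepsilon=\varepsilon(d,\beta)>0$ such that Eq. 3 holds for every small drift $a$. Consequently, with $d\mathbb Z/d\mathbb W\propto e^{I/2}$, the law of $\omega$ under $\mathbb Z\otimes\mathbb L$ given $\Gamma$ is $\mathbb Q_a$, and $\Gamma$ has probability at least $e^{-3/4}$.*

*Proof* We first bound $g_{J,k}$. Put $\eta=2^{-j/2}(1+j)$. By the choice of $n_0$ we have $2^{-n_0}w_{n+k}\le C(1+j+k)^2$. Lemma 1 therefore gives

$$2^{-n/2}+|\Delta_J|\le C\eta,\qquad|S_{J,n+k}|\le C\eta^22^{-k/2}(1+k)^2.$$

Let $j\ge1$. All points at which $a$ is evaluated in $M_J$ and $M_{\hat J}$ lie within $\varrho$-distance $C\eta$ of $z_{\hat J}$. Expanding $a$ at $z_{\hat J}$ shows that both matrices differ from $\nabla a(z_{\hat J})$ by at most $C\varepsilon\eta^\beta2^{j/2}$. Since $\eta$ is bounded and $\beta\le2$, we obtain

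$$|M'_J|\le C\varepsilon(1+j)\eta^{\beta-1},\qquad|f_J|\le C\varepsilon(1+j)\eta^{1+\beta}.$$

For $j=0$ these bounds follow from $|a|\le\varepsilon$. Hence

$$|g_{J,k}|\le C\varepsilon(1+j)\eta^{1+\beta}2^{-k/2}(1+k)^2\le C\varepsilon2^{-j}\nu_{jk}.$$

So $|D_a|\le C_2\varepsilon(1+I)$ for some $C_2\ge1$, and we take $\varepsilon=1/(2C_2)$. In particular $\sum_{J,k}g_{J,k}$ converges absolutely.

It remains to identify the sum. Let $\mathbb B_J=\int_J(\omega_s-\omega_{s_J})\,d\omega_s^\top$, an Itô integral. Itô's formula gives its symmetric part and dyadic Riemann sums give its antisymmetric part:

$$\mathbb B_J=\tfrac12(\Delta_J\Delta_J^\top-2^{-n}\mathrm{Id})+\sum_{m\ge n}S_{J,m}.$$

Thus $\sum_kg_{J,k}=f_J+\operatorname{tr}(M'_J\mathbb B_J)$. Put

$$G_J=a_J\cdot\Delta_J+\operatorname{tr}(M_J\mathbb B_J)-2^{-n-1}|a_J|^2.$$

At level $n_0$ we have $G_J=\sum_kg_{J,k}$. At every level $n\ge n_0$, the identity $\mathbb B_J=\mathbb B_{J0}+\mathbb B_{J1}+\Delta_{J0}\Delta_{J1}^\top$ gives

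$$G_{J0}+G_{J1}-G_J=\sum_k(g_{J0,k}+g_{J1,k}).$$

So the sum of the $g_{J,k}$ over levels $n_0,\dots,n$ equals the sum of the $G_J$ over level $n$.

Replace $n_0$ for the moment by a fixed integer. Then $M_J$ is bounded and adapted, so the terms $\operatorname{tr}(M_J\mathbb B_J)$ of level $n$ are martingale differences with total variance $O(2^{-n})$. The remaining terms form Riemann sums for Eq. 2. Thus $\sum G_J\to\log L_a$ in probability. Since $n_0$ takes countably many values, the same holds for the random $n_0$. This proves Eq. 3, and the rest follows from Proposition 1 and Eq. 7. □

### 3.3 Some Auxiliary Simulation Results

Under $\mathbb Z$ the energies and angles remain independent, and the angles remain uniform. An energy of level $m$ is large with probability

$$\pi_m=2e^{-\rho_m}/(1+e^{-\rho_m}).$$

If it is large, its excess over $\rho_m$ is exponential with mean 2. Otherwise it is a standard exponential variable conditioned to be at most $\rho_m$. Let $\Upsilon$ list the positions and values of the large energies. By Eq. 7, $\mathrm E_{\mathbb Z}e^{I/4}<\infty$.

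**Lemma 2** *Under $\mathbb Z$, the list $\Upsilon$ can be simulated at expected cost $C$, and its length $|\Upsilon|$ has moments of all orders.*

*Proof* We use Poisson thinning; see Bogachev et al. (2026) for this device in general. Allot $d2^m$ slots to the energies of level $m$, some possibly unused. Give each slot a Poisson number of marks with mean $4e^{-\rho_m}$. Level $m$ then has mean $2^{-m}$. So we may draw a Poisson total and give each mark a geometric level and a uniform slot.

Keep each mark with probability $-\log(1-\pi_m)/(4e^{-\rho_m})$, which is at most 1. Declare an energy large if its slot retains a mark, and draw its excess. □

A *group* is a set of non-large energies of one level $m$.

**Lemma 3** *The sum of a group can be simulated at expected cost $C$, whatever its size. Given a sum so drawn, the sums over a prescribed partition into $q$ subgroups can be simulated at unconditional expected cost $Cq$.*

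*Proof* For $N$ independent standard exponential variables with sum $\sigma$, the conditional probability that none exceeds $\rho=\rho_m$ is (Fisher 1929)

$$H(\sigma)=\sum_{0\le i\le N,\ i\rho<\sigma}(-1)^i\theta_i(\sigma),\qquad\theta_i(\sigma)=\binom Ni(1-i\rho/\sigma)^{N-1}.$$

Here $\theta_i$ is the conditional mean number of $i$-subsets whose members all exceed $\rho$. By Bonferroni's inequalities the partial sums lie alternately above and below $H(\sigma)$. So an event of probability $H(\sigma)$ can be simulated by comparing them with a uniform variable. The comparison is undecided after term $i$ with probability at most $\theta_i$.

If $\sigma$ has the Gamma$(N)$ law, then $\mathrm E\theta_i\le(Ne^{-\rho})^i/i!$, and $Ne^{-\rho}\le1/4$. The comparison therefore has bounded expected cost. Gamma variables can be drawn at bounded expected cost, uniformly in $N$ (Devroye 1986, Chapter IX). Propose $\sigma\sim$ Gamma$(N)$ and accept with probability $H(\sigma)$. Since $\mathrm EH\ge3/4$, this proves the first claim.

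To split $\sigma$, multiply it by a Dirichlet vector whose parameters are the subgroup sizes. Accept if the $q$ corresponding comparisons all succeed, and otherwise repeat. If one trial has mean cost $c(\sigma)$, the total has mean $c(\sigma)/H(\sigma)$. The given sum has density $H/\mathrm EH$ with respect to Gamma$(N)$. The overall mean is thus at most $\frac43\mathrm Ec(\sigma)$, computed under Gamma$(N)$. Under that law the proposed subgroup sums are gamma variables, so this is at most $Cq$. □

A *tree* is a finite set $\mathcal T$ of dyadic intervals that contains all those of level at most $l$ and is closed under taking parents and siblings.

**Lemma 4** *Let $\mathcal T$ be a tree with levels at most $\bar m$. Given $\Upsilon$, the variables $\omega_{s_J}$, $\Delta_J$ and $S_{J,m}$, for $J\in\mathcal T$ of level $n$ and $l\le n\le m\le\bar m$, can be jointly simulated under $\mathbb Z$ at expected cost $C|\mathcal T|\bar m(1+|\Upsilon|)$.*

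*Proof* Draw $U_l$. For each $(m,i)$ with $m\le\bar m$, draw $\xi^*$, and draw $\xi^J$ for the nodes whose halves belong to $\mathcal T$. For every other node $J\in\mathcal T$ draw only $\sum_{J'\subseteq J}|\xi^{J'}|^2$. This is twice the sum of a group and of some known large energies. These draws concern disjoint sets of energies, so Lemma 3 gives them at the stated cost.

Now proceed through the pairs $(m,i)$ in order. Suppose we know the Gram matrix of $P^J$ at the nodes in $\mathcal T$, and $P^J$ itself at the leaves in $\mathcal T$. We compute the matrices $F^J$, and $O^J$ wherever the halves of $J$ belong to $\mathcal T$. Working downwards from $\xi^*$, Eq. 5 gives $b^J$ at all nodes and leaves in $\mathcal T$. This is $v^J$ at the leaves, and Eq. 6 extends the Gram matrices to the new column.

After $i=d$ we pass to level $m+1$. By Eq. 4, the Gram matrix of $U_{m+1}^J$ is the sum of those of $U_m^J$ and $V_m^J$. Each new leaf is half of an old leaf, so Eq. 4 also gives its rows. This completes the induction, at cost $C|\mathcal T|$ per step.

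Finally, an interval $J\in\mathcal T$ of level $n\le m$ is either a node for $m$ or lies in a leaf belonging to $\mathcal T$. In both cases $S_{J,m}$ is known. Taking $m=n$ gives $\Delta_J$, and $\omega_{s_J}$ is obtained by adding increments down the tree. □

### 3.4 The Algorithm

For use in Section 4, let $n_1$ be the least $n\ge n_0$ with

$$C_1(2^{-n}w_n)^{1/2}\le2^{-n/4}/16.\tag{9}$$

Then $2^{n_1}\le C(1+I)^2$.

**Exact algorithm for a small drift**

1. Simulate $\Upsilon$ and compute $I$, $n_0$ and $n_1$.
2. Simulate the points $((s,j,k),\psi)$ of $\Phi$ with $\psi\le1+I$.
3. Let $\mathcal T$ be the smallest tree containing the intervals $J$ of these points and all intervals of level $n_1$. Let $\bar m$ be the largest of $n_1$ and the numbers $n_0+j+k$. Apply Lemma 4.
4. Evaluate $\phi$ at the points of step 2. If $\Gamma$ holds, return the collection $\mathcal S$ of all variables simulated in this trial. Otherwise start again.

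**Theorem 4** *For a small drift $a$, the algorithm has expected cost at most $C$, and the accepted path has law $\mathbb Q_a$. Given $\mathcal S$, the unrevealed angles and groups are independent. The angles are uniform, and a group of level $m$ is uniform among vectors with entries in $[0,\rho_m]$ and the recorded sum.*

*Proof* The law of the path is given by Theorem 3. Given $I$, step 2 produces a Poisson$(1+I)$ number of points with independent geometric marks $j,k$. Hence $|\mathcal T|$, $\bar m$ and $|\Upsilon|$ have moments of all orders. By Lemmas 2 and 4 a trial has bounded mean cost, and the mean number of trials is at most $e^{3/4}$. Wald's identity gives the cost bound.

The stated conditional law is the one under $\mathbb Z\otimes\mathbb L$. For fixed $a$ the event $\Gamma$ is determined by $\mathcal S$, so conditioning on it changes nothing. □

To reveal more of the path, enlarge $\mathcal T$ and $\bar m$, split the recorded groups by Lemma 3, and repeat the computation in Lemma 4. No query is needed, and Eq. 8 bounds the interpolation error.

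## 4 Extension to Unbounded Drifts

We localise, as Chen and Huang (2013) do in dimension one. In place of an exit time we use a stopping time that can be read from a finite grid.

Let $c_n=2^{-1-n/4}$. For dyadic $s\in(0,1]$ let $n(s)$ be the least $n\ge0$ for which $2^ns$ is an integer. Let $\tau_n$ be the first such $s$ with

$$n(s)\le n\qquad\text{and}\qquad|\omega_s|\ge1-c_{n(s)},$$

and put $\tau_n=1$ if there is none. The decreasing limit $\tau=\lim\tau_n$ is a stopping time of the right-continuous filtration.

**Lemma 5** *If the oscillation of $\omega$ on every interval of level $n$ is at most $2^{-n/4}/16$, then $\tau=\tau_n$ and $|\omega_s|<1$ on $[0,\tau]$.*

*Proof* Let $0<s\le\tau_n$, and let $s'$ be the last multiple of $2^{-n}$ strictly before $s$. Then $|\omega_{s'}|<1-c_n$. Since $c_n-c_{n+1}>2^{-n/4}/16$, we get $|\omega_s|<1-c_{n+1}$. So no point of a finer grid in $(0,\tau_n]$ meets its threshold. □

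The hypothesis holds a.s. for large $n$. In Section 3.4 it holds for $n=n_1$, by Eqs. 8 and 9, so there $\tau$ and $\omega_\tau$ are read from $\mathcal S$.

*Proof of Theorem 2 and of sufficiency in Theorem 1* Fix a $C^2$ function $\chi$, piecewise polynomial in $|y|^2$, equal to 1 for $|y|\le1$ and to 0 for $|y|\ge3/2$. Suppose the path has been built up to time $s<t$ and has reached $x$. For $h\le\min\{1,t-s\}$ put

$$\tilde a(v,y)=\sqrt h\,\alpha(s+hv,x+\sqrt h\,y),\qquad a=\chi\tilde a.$$

In case (iii) with $\beta=1$, use instead $a=\nabla(\chi\tilde A)$, where $\tilde A(y)=A(x+\sqrt hy)-A(x)$.

Scaling and the product rule give $\|a\|_\beta\le C_3\sqrt hK(|x|+2)$ for some $C_3\ge1$. Hence $a$ is small for

$$h=\min\left\{t-s,\ \left(\frac{\varepsilon}{C_3K(|x|+2)}\right)^2\right\}.$$

Draw $\omega\sim\mathbb Q_a$ by Section 2.1, 2.2 or 3.4, as appropriate. Set $X_{s+hv}=x+\sqrt h\,\omega_v$ for $0\le v\le\tau$. Call this a round, and repeat until time $t$ is reached.

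The drifts $a$ and $\tilde a$ agree on the unit ball. By Girsanov's theorem, the corresponding laws agree up to the exit from that ball, and by Lemma 5 the round ends before this exit. The strong Markov property now shows that the successive pieces have the same joint law as those obtained by cutting a solution of Eq. 1 by the same rule. We may therefore count rounds along such a solution, for which $X^*<\infty$ by (H$_0$).

Call a round *full* if $\tau=1$. This happens on the event $G=\{\sup|\omega|<1/2\}$. By the Cauchy–Schwarz inequality,

$$\mathbb W(G)^2\le\mathbb Q_a(G)\,\mathrm E_{\mathbb W}L_a^{-1}\le e\,\mathbb Q_a(G).$$

So each round is full with conditional probability at least $\delta=\mathbb W(G)^2/e$.

A full round either reaches $t$ or advances time by at least $\{\varepsilon/(C_3K(X^*+2))\}^2$. There are thus at most $1+CtK(X^*+2)^2$ full rounds. By the conditional Borel–Cantelli lemma the total number of rounds is a.s. finite. Its mean is at most $\delta^{-1}$ times the mean number of full rounds.

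This proves sufficiency in Theorem 1. For $\beta>1$, Theorem 4 bounds the conditional mean cost of each round by $C$ and describes the law of each piece given its skeleton. Theorem 2 follows. □

### 4.1 Examples

If $K$ is constant, the expected cost is at most $C(1+tK^2)$.

If $\alpha$ is a polynomial vector field with $y\cdot\alpha(y)\le\mathrm{const}\,(1+|y|^2)$, then $X^*$ has all moments and $K$ can be taken polynomial. The expected cost is then finite. This covers every linear drift, and the Lorenz system with independent unit noise in each coordinate.

Values at $q$ prescribed times can be included in the skeleton by never letting a round pass one of them. This adds at most $q$ full rounds to the count above.

## 5 Non-existence of Finite Constructions

The idea is that a construction must query every region in which an admissible change of drift makes its output path arbitrarily unlikely. A similar indistinguishability argument is used for non-negative estimators by Jacob and Thiery (2015).

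**Proposition 2** *Consider a class of drifts containing $0$. Let $\mathcal D_1,\mathcal D_2,\dots$ be disjoint Borel subsets of $[0,t]\times\mathbf R^d$. For each $i$, let $\mathcal A_i$ be a countable set of bounded drifts in the class which answer all queries outside $\mathcal D_i$ as the zero drift does. Suppose that, $\mathbb W$-a.s., for infinitely many $i$,*

$$\inf_{\alpha\in\mathcal A_i}\int_0^t\alpha(s,\omega_s)\cdot d\omega_s=-\infty.\tag{10}$$

*Then the class has no finite construction.*

*Proof* Run a supposed construction on the zero drift, with output $\omega\sim\mathbb W$. Let $N_i$ be the event that no query falls in $\mathcal D_i$. On $N_i$, the same seed gives the same output for every $\alpha\in\mathcal A_i$. Hence $\mathrm P(N_i,\ \omega\in G)\le\mathbb Q_\alpha(G)$ for every Borel set $G$ of paths. By Eq. 2,

$$\mathrm P(N_i\mid\omega)\le L_\alpha(\omega)\le\exp\int_0^t\alpha\cdot d\omega\qquad\text{a.s.}$$

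As $\mathcal A_i$ is countable, the intersection of $N_i$ with the event in Eq. 10 is null. So a.s. infinitely many of the disjoint sets $\mathcal D_i$ contain a query, a contradiction. □

In each application we show that the stochastic integral is unbounded on a symmetric set of smooth drifts with $\|\alpha\|_\beta\le1$. The integral will have a version that is pathwise continuous in a separable norm on the test functions ($C^2$ or $H^4$). A fixed countable dense subset can then serve as $\mathcal A_i$. Since $\|\alpha\|_{\beta'}\le2\|\alpha\|_\beta$ for $\beta'<\beta\le1$, each conclusion extends to smaller exponents.

### 5.1 Scalar Drifts and Time-dependent Drifts

Write $\delta_hf=f(\cdot+h)-f$.

**Lemma 6** *Let $f$ be continuous on an open interval $D\supset[u,u']$. Suppose that $h^{-1/2}\int_u^{u'}|\delta_hf|\to c\in(0,\infty)$ along $h=2^{-n}$. Then $\int A''f$ is unbounded over those $A\in C_c^\infty(D)$ for which $|A'|\le1$ and $|A'(y)-A'(y')|\le|y-y'|^{1/2}$.*

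*Proof* We have $\delta_h^2f=\delta_{2h}f-2\delta_hf$ and $2-\sqrt2>1/2$. So $\int_u^{u'}|\delta_h^2f|\ge c\sqrt h/2$ for $h=2^{-n}$ and $n$ large. Choose $g_n\in C_c^\infty(u,u')$ with $|g_n|\le1$ and $\int g_n\delta_h^2f\ge c\sqrt h/4$. Put

$$A_n(y)=h^{-1/2}\int_0^h\!\!\int_0^hg_n(y-v-v')\,dv\,dv'.$$

For large $n$ this is supported in $D$, and

$$\int A_n''f\ge c/4,\qquad|A_n'|\le2\sqrt h,\qquad|A_n''|\le4/\sqrt h.$$

Now $\sum_n\min\{2^{-n/2},2^{n/2}|y-y'|\}$ is at most an absolute constant times $|y-y'|^{1/2}$. Hence all finite sums of distinct $A_n$ meet the constraints after division by one absolute constant. Their integrals against $f$ grow without bound. □

*Necessity in Theorem 1(iv).* Let $\ell$ be the occupation density of $\omega$ at time $t$. Marcus and Rosen (2008, Theorem 1.1 and Eq. 1.4) prove that a.s., for all $u<u'$,

$$\lim_{h\downarrow0}h^{-1/2}\int_u^{u'}|\delta_h\ell|=\frac{2^{3/2}}{\sqrt\pi}\int_u^{u'}\sqrt\ell.$$

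The function $\ell$ is continuous and $\ell(0)>0$. So it is positive on $D_i=(2^{-i-1},2^{-i})$ for all large $i$. For $A\in C_c^\infty(D_i)$, Itô's formula gives

$$\int_0^tA'(\omega_s)\,d\omega_s=A(\omega_t)-\frac12\int A''\ell,$$

and $|A|\le1$ when $|A'|\le1$. Apply Lemma 6 and Proposition 2 with $\beta=1/2$, $\alpha=A'$ and $\mathcal D_i=[0,t]\times D_i$. □

*Necessity in Theorem 1(i).* Take $\alpha(s,y)=A'(s)\mathbf e_1$, with $A$ supported in $D_i=(2^{-i-1}t,2^{-i}t)$, and $\mathcal D_i=D_i\times\mathbf R^d$. The constraints of Lemma 6 give $\|\alpha\|_1\le1$, and $\int\alpha\cdot d\omega=-\int A''\omega^1$. The variable $h^{-1/2}\int_u^{u'}|\delta_h\omega^1|$ has mean $(u'-u)\sqrt{2/\pi}$ and variance $O(h)$. It therefore converges a.s. along $h=2^{-n}$. Apply Lemma 6 and Proposition 2. □

### 5.2 Gradient Drifts

For $d\ge2$ it suffices to work in the plane, because test drifts may ignore the other coordinates. Let $\mu$ be the occupation measure of planar Brownian motion on $[0,t]$. Put

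$$D_i=\{2^{-i-1}<|y|<2^{-i}\}\subset\mathbf R^2,\qquad\mathcal D_i=[0,t]\times D_i\times\mathbf R^{d-2}.$$

Almost surely $\mu(D_i)>0$ for all large $i$.

*Necessity in Theorem 1(iii).* Let $\beta<1$. By Itô's formula it suffices to show that, when $\mu(D_i)>0$, the integral $\int\Delta A\,d\mu$ is unbounded over $A\in C_c^\infty(D_i)$ with $\|\nabla A\|_\beta\le1$.

Choose $\chi\in C_c^\infty(D_i)$ with $\int\chi\,d\mu>0$. The range of the path is compact and has zero area. So there are smooth functions $0\le g_n\le1$, equal to 1 on the range, whose supports lie in a fixed disc and have areas tending to zero. Let $G_n$ be the logarithmic potential with $\Delta G_n=g_n$. The Calderón–Zygmund and Morrey inequalities give $G_n\to0$ in $C^{1+\beta}$ on bounded sets.

For $A_n=\chi G_n$ we therefore have $\|\nabla A_n\|_\beta\to0$, whereas

$$\int\Delta A_n\,d\mu=\int(\chi g_n+2\nabla\chi\cdot\nabla G_n+G_n\Delta\chi)\,d\mu\longrightarrow\int\chi\,d\mu>0.$$

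Normalising $A_n$ proves the claim, and Proposition 2 applies. □

### 5.3 General Drifts of Class $C^1$

Necessity in Theorem 1(ii) follows from Proposition 2, the sets $\mathcal D_i$ of Section 5.2, and the next result applied to $\alpha=g\mathbf e_1$. It concerns the stochastic current of Brownian motion in the sense of Flandoli et al. (2005).

**Proposition 3** *Let $\omega$ be planar Brownian motion and $D$ a bounded open set. Almost surely on $\{\mu(D)>0\}$, the $H^4$-continuous version of $g\mapsto\int_0^tg(\omega_v)\,d\omega_v^1$ is unbounded on $\{g\in C_c^\infty(D):\|\nabla g\|_\infty\le1\}$.*

We use the following limit theorem, due to Kallianpur–Robbins, Kasahara–Kotani and Messulam–Yor; see Pitman and Yor (1989). Let $Z$ be planar Brownian motion from any point. Let $f$ be bounded and integrable, and let $F_1,\dots,F_q$ be bounded, square-integrable vector fields. As $n\to\infty$,

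$$\left(\frac{2\pi}{\log n}\int_0^nf(Z_v)\,dv,\ \left(\sqrt{\frac{2\pi}{\log n}}\int_0^nF_i(Z_v)\cdot dZ_v\right)_{i\le q}\right)\Longrightarrow\left(\mathcal E\int f,\ \sqrt{\mathcal E}\,\mathcal N\right).\tag{11}$$

Here $\mathcal E$ is standard exponential, and $\mathcal N$ is an independent centred Gaussian vector with covariances $\int F_i\cdot F_j$.

*Proof of Proposition 3* By scaling take $t=1$. We may work with the Stratonovich integral $T(g)=\int_0^1g(\omega_v)\circ d\omega_v^1$, since it differs from the Itô integral by $\frac12\int\partial_1g\,d\mu$.

The map sending $y$ to the point mass at $y$ is $C^2$ into $H^{-4}(\mathbf R^2)$, with bounded derivatives. Thus $T$ is a random element of $H^{-4}$, the limit in probability of its trapezoidal sums. These sums show that $T$ is supported on the range of the path. They also show that, for fixed $u\in(0,1)$, a.s. for all $g$,

$$T(g(\cdot-\omega_u))=T^+(g)-T^-(g).\tag{12}$$

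Here $T^\pm$ are the corresponding integrals along the independent Brownian motions $B_v^\pm=\omega_{u\pm v}-\omega_u$.

Let $p_s$ be the heat kernel. Put $h_s=p_s*\mu$ and $\theta_s(y)=T(p_s(\cdot-y))$. Let $W$ be an independent planar Brownian motion and $Y_s=\omega_u+W_s$. For integers $\Lambda\ge1$ define

$$\mathcal I(u,\Lambda)=\int_0^1\left\{\frac{(|\theta_s|-\Lambda|\nabla h_s|)_+}{h_s}(Y_s)\right\}^2ds.$$

*Step 1: boundedness of $T$ makes $\mathcal I$ finite.* Fix $\omega$ and take $u$ uniform, so that $Y$ is Brownian motion with initial law $\mu$. We use Doob's $h$-process argument. The reversed process $Y_{1-v}$, $0\le v<1$, has generator $\frac12\Delta+\nabla\log h_{1-v}\cdot\nabla$.

If $k_s\ge0$ solves the heat equation, then $q=k/h$ satisfies $\partial_sq=\frac12\Delta q+\nabla\log h\cdot\nabla q$. So $q_{1-v}(Y_{1-v})$ is a non-negative continuous local martingale. It converges as $v\uparrow1$, and hence has finite quadratic variation. That is, a.s.,

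$$\sup_{0<s\le1}|q_s(Y_s)|<\infty,\qquad\int_0^1|\nabla q_s(Y_s)|^2ds<\infty.\tag{13}$$

Taking $k=1$ gives

$$\inf_{0<s\le1}h_s(Y_s)>0\quad\text{a.s.}\tag{14}$$

Suppose that, for this $\omega$, $T$ is bounded on the set in the statement. The Hahn–Banach and Riesz theorems give a finite $\mathbf R^2$-valued measure $M$ with $T(g)=\int\nabla g\cdot dM$ for $g\in C_c^\infty(D)$. By the Jordan decomposition, Eq. 13 holds for the vector field $q_s=(p_s*M)/h_s$.

If $\omega_u\in D$, multiply $p_s(\cdot-Y_s)$ by a cutoff supported in $D$ and equal to 1 near $\omega_u$. The discarded part tends to zero in $H^4$ and in $C^1$ as $s\downarrow0$. Therefore

$$\theta_s(Y_s)=-\operatorname{div}(p_s*M)(Y_s)+o(1)=-(h_s\operatorname{div}q_s+q_s\cdot\nabla h_s)(Y_s)+o(1).$$

By Eqs. 13 and 14, $\mathcal I(u,\Lambda)<\infty$ once $\Lambda\ge\sup_s|q_s(Y_s)|$.

So if the proposition fails, then for some $\Lambda$ the event $\{\mathcal I(u,\Lambda)<\infty\}$ has positive probability jointly in $(\omega,u,W)$. We rule this out. Fix $\Lambda$, and fix $u\in(0,1)$ for which Eq. 14 holds a.s.; by Fubini's theorem almost every $u$ qualifies.

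*Step 2: $\mathcal I(u,\Lambda)=\infty$ with positive probability.* Condition on $W_s/\sqrt s=y$ and put $Z_v^\pm=B_{sv}^\pm/\sqrt s-y$. These are independent Brownian motions run for times $(1-u)/s$ and $u/s$. By scaling and Eq. 12,

$$h_s(Y_s)=\sum_\pm\int p_1(Z^\pm)\,dv,\qquad\sqrt s\,\nabla h_s(Y_s)=-\sum_\pm\int\nabla p_1(Z^\pm)\,dv,$$

$$\sqrt s\,\theta_s(Y_s)=\sum_\pm\pm\left\{\int p_1(Z^\pm)\,dZ^{\pm,1}+\frac12\int\partial_1p_1(Z^\pm)\,dv\right\}.$$

Let $G$ be a smooth radial solution of $\frac12\Delta G=p_1$. Its gradient is bounded, and its second derivatives are bounded and $O(|y|^{-2})$. Itô's formula gives

$$\int\partial_ip_1(Z)\,dv=-\int\nabla\partial_iG(Z)\cdot dZ+O(1).$$

The fields $p_1\mathbf e_1$, $\nabla\partial_1G$ and $\nabla\partial_2G$ are linearly independent in $L^2$. Indeed, the first is not a gradient, and the other two have linearly independent divergences.

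Put $\kappa=\log(1/s)$ and apply Eq. 11 to $Z^+$ and $Z^-$. As $s\downarrow0$, the vector

$$\left(h_s/\kappa,\ \sqrt{s/\kappa}\,\nabla h_s,\ \sqrt{s/\kappa}\,\theta_s\right)(Y_s)$$

converges in law. The limit does not depend on $y$, so the convergence also holds unconditionally. By the linear independence just noted, the limit charges every non-empty open subset of $(0,\infty)\times\mathbf R^3$.

Hence there are $\delta>0$ and $s_0\in(0,1)$ such that, for $s<s_0$, with probability at least $\delta$,

$$h_s(Y_s)<\kappa\qquad\text{and}\qquad(|\theta_s|-\Lambda|\nabla h_s|)(Y_s)>\sqrt{\kappa/s}.$$

On this event the integrand in $\mathcal I$ exceeds $1/(s\log(1/s))$. If $\mathcal I$ were a.s. finite, we could choose $b$ with $\mathrm P(\mathcal I>b)<\delta/2$ and obtain the contradiction

$$b\ge\mathrm E[\mathcal I;\ \mathcal I\le b]\ge\frac\delta2\int_0^{s_0}\frac{ds}{s\log(1/s)}=\infty.$$

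*Step 3: a zero–one law.* Almost surely neither $B^+$ nor $B^-$ returns to the origin. For any $\epsilon>0$, the part of $\omega$ with $|v-u|\ge\epsilon$ therefore stays at a positive distance from $\omega_u$. Its contributions to $h_s(Y_s)$ and $\nabla h_s(Y_s)$ tend to zero as $s\downarrow0$. So does its contribution to $\theta_s(Y_s)$, which comes from an element of $H^{-4}$ supported away from $\omega_u$.

By Eq. 14, deleting this part does not affect whether $\mathcal I$ diverges at $s=0$. The integrand is continuous on $(0,1]$, so it can diverge nowhere else. Thus $\{\mathcal I=\infty\}$ belongs, up to null sets, to the germ $\sigma$-field of the Brownian motion $(B^+,B^-,W)$. By Blumenthal's law and Step 2 it has probability one. This holds for every $\Lambda$ and almost every $u$, so Step 1 proves the proposition. □

The proof of Theorem 1 is complete.

## 6 Discussion

The gradient condition of Beskos et al. (2008) gives a pathwise bound on the Girsanov exponent that is uniform over a ball of drifts. Section 3 obtains such a bound from Lévy areas instead, at the price of an arbitrarily small amount of extra Hölder regularity. Section 5 shows that this price must be paid, even by an algorithm with unlimited computation between queries. All the test drifts there are smooth, so allowing queries to return higher derivatives would not help.

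Some limitations remain. The positive statements for $\beta\le1$ count queries only. In particular, we have not given an arithmetic implementation of the scalar construction in Section 2.2. The constants in Theorem 2 depend on $d$ and $\beta$ and have not been optimised, and we make no claim about practical speed. Finally, a whole path reveals the diffusion matrix along its range through its quadratic variation. The natural extension is therefore to a known, state-dependent diffusion matrix with a queried drift, which we leave open.
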